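# Subspace Clustering via k-Factorization without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorization methods for subspace clustering fit one thin dictionary per cluster and never form an affinity matrix, so their iterations cost time linear in the number of points. Their objectives are nonconvex, and the available recovery guarantees concern global minimizers or good initializations. This paper gives a factorization model with the same iteration cost in which every local minimizer is the exact clustering. For $n$ random points on $d$-dimensional subspaces, with comparable cluster sizes and pairwise affinity bounded away from one, it suffices that $d\gtrsim\log^2n$ and that each subspace has $\gtrsim d\log n$ points. The subspaces may intersect, and their number $k$ is not otherwise restricted. The number of blocks and their width may both be overestimated. The result tolerates noise of a small constant level and a fraction of random outliers tending to one. When $k^4\log^2n\lesssim d$ and the clusters are large enough, an additional linear term makes every second-order stationary point exact. Gradient descent from a random start then recovers all clusters almost surely.

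## 1 Introduction

Subspace clustering separates points according to the low-dimensional subspaces that contain them. The best understood methods build a graph on the $n$ points and then partition it [2, 3, 4]. Comparing all pairs of points is too expensive for large datasets.

Direct factorization avoids the graph. The K-subspaces method [5] alternates between assigning points and fitting orthonormal bases. Fan's k-Factorization Subspace Clustering (k-FSC) [1] fits $k$ dictionaries of a generous width $r$ under a group-sparsity penalty, at a cost of $O(krmn)$ per iteration in $\mathbb R^m$. Its convergence theorem shows that the differences between successive iterates vanish, and [1] closes by asking for conditions under which the method succeeds.

A local method can only be expected to reach a local minimizer. Two blocks may settle on one subspace while a third covers several, and a thin block may keep a few directions from each of many subspaces. The strongest convergence guarantee we know for K-subspaces [6] is local, requires affinity at most $1/2$, and obtains its starting point from an $n\times n$ graph. It is therefore natural to ask whether bad local minima are an unavoidable price of direct factorization.

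This paper shows that they are not. Its contributions are the following.

**(1)** It shows that k-FSC has local minimizers that merge clusters, even for orthogonal subspaces. It then introduces a different model, *soft k-factorization*, with the same iteration cost.

**(2)** It proves that every local minimizer of this model is the exact clustering (Theorem 1). The number of subspaces enters the hypotheses only through $\log n$, the affinity may be any constant below one, and the blocks may be as thin as the subspaces.

**(3)** Under a polynomial bound on $k$, it proves the same for every second-order stationary point (Theorem 2). Global convergence from random initialization follows (Theorem 3).

**(4)** It extends Theorem 1 to data consisting mostly of outliers (Corollary 1).

Section 2 states the model and the main theorems. Sections 3 and 4 treat optimization and extensions. Section 5 reviews earlier work, and Section 6 concludes. All proofs are in the appendices.

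## 2 Soft k-Factorization

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for vector norms, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The indicator vector of a set $S$ is $\mathbf 1_S$. The $a$-th largest eigenvalue of an $m\times m$ matrix is $\lambda_a$, with $\lambda_{m+1}=0$. The letters $c$ and $C$ denote positive absolute constants.

We use the semi-random model, in which the subspaces are arbitrary and the points are random.

**Assumption 1.** The subspaces $\mathcal S_1,\dots,\mathcal S_k\subset\mathbb R^m$, $k\ge2$, have dimensions $d_l$ and orthogonal projectors $\Pi_l$. The set $[n]$ is partitioned into clusters $I_l$ of sizes $n_l$. For $i\in I_l$, column $i$ of $X$ is
$$x_i=\sqrt{1-\sigma^2}\,u_i+\sigma v_i ,$$
where $u_i$ and $v_i$ are uniform on the unit spheres of $\mathcal S_l$ and $\mathcal S_l^\perp$, and all these vectors are independent. If $\sigma>0$, then $m\ge2d_{\max}$.

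Put
$$\alpha=\max_{l\ne l'}\frac{\|\Pi_l\Pi_{l'}\|_F^2}{d_{\min}},\qquad \kappa=\frac{n_{\max}}{n_{\min}}.$$
For equal dimensions, $\sqrt\alpha$ is the usual normalized affinity. It equals one only when two subspaces coincide.

The problem solved by k-FSC is
$$\underset{D,\,Z}{\text{minimize}}\quad\tfrac12\|X-DZ\|_F^2+\lambda\sum_{j=1}^k\|Z^{(j)}\|_{2,1},\tag{1}$$
where $D=[D_1,\dots,D_k]$ has columns of norm at most one, $Z^{(j)}$ holds the coefficients of block $j$, and $\|\cdot\|_{2,1}$ sums the column norms. Widening the blocks does not remove its bad local minima.

**Proposition 1.** *Let $k\ge3$ and $\sigma=0$, and let $\mathcal S_1$ be orthogonal to the other subspaces. For every width and every $\lambda>0$, problem (1) has a local minimizer at which the points of $\mathcal S_2,\dots,\mathcal S_k$ use only the last block.*

Our model has $K\ge k$ blocks $D_j\in\mathbb R^{m\times r}$ and a membership matrix $Q=[q_1,\dots,q_K]$ in
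$$\mathcal Q=\Big\{Q\in\mathbb R^{n\times K}:\ q_{ij}\ge0,\ \ \textstyle\sum_jq_{ij}\le1\Big\}.$$
Let $s_j=\sum_iq_{ij}$ be the *mass* of block $j$. **Soft k-factorization** minimizes
$$F(D,Q)=\sum_{j=1}^K\Big[-2\sum_{i=1}^nq_{ij}\|D_j^\top x_i\|^2+\|D_j^\top D_j\|_F^2+\frac{s_j^2}{\hat d}+\tau\|q_j\|^2-2\beta s_j\Big]\tag{2}$$
over all $D$ and all $Q\in\mathcal Q$. The parameters are $\hat d,\tau>0$ and $\beta\ge0$.

The first term is the K-subspaces objective, and the second replaces its orthonormality constraint. The third is a soft substitute for the constraint on cluster sizes that [1] formulates and then drops. The fourth makes a nearly indifferent point divide its membership, so that competition between blocks is visible to the Hessian. The last rewards assignment.

To see the role of $\hat d$, write $M(h)=\sum_ih_ix_ix_i^\top$. For a wide block, minimizing the first two terms over $D_j$ gives $-\|M(q_j)\|_F^2$. This is about $-s_j^2/d$ for points from one $d$-dimensional subspace, and about $-(1+\alpha)s_j^2/(2d)$ for an even mixture of the two closest subspaces. We place $1/\hat d$ between these two rates. That is, for some $\delta\in(0,1/2]$,
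$$(1+\delta)\,d_{\max}\ \le\ \hat d\ \le\ \frac{(2-\delta)\,d_{\min}}{1+\alpha}.\tag{3}$$
For equal dimensions and any $\alpha<1$, this interval is nonempty with $\delta=(1-\alpha)/3$. It is the counterpart of the range $d\le\hat d<2d$ in [1, Proposition 1], which concerns global minimizers of a combinatorial model.

Call $H$ *admissible* at $Q$ if $Q\pm tH\in\mathcal Q$ for all small $t$. A pair $(D,Q)$ is *second-order stationary* if it satisfies the KKT conditions and
$$\frac{d^2}{dt^2}F(D+t\Delta,Q+tH)\Big|_{t=0}\ge0$$
for every $\Delta$ and every admissible $H$. All local minimizers have this property.

A pair is a *partial solution* if each $q_j$ is zero or the indicator of a whole cluster, and each $D_jD_j^\top$ is a best rank-$r$ approximation of $M(q_j)$. It is an *exact solution* if every cluster occurs. An exact solution has precisely $k$ nonzero blocks. When $\sigma=0$, their ranges are the true subspaces, and $Z^{(j)}=D_j^\dagger X\operatorname{diag}(q_j)$ gives a factorization $X=DZ$ with one active block per column.

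**Theorem 1.** *Suppose Assumption 1 and (3) hold. Let $\varepsilon=\tau\hat d/n_{\min}$, and assume that $\varepsilon\le c\delta^2$ and*
$$d_{\min}\ge\frac{C\kappa^2\log^2n}{\varepsilon^4},\qquad n_{\min}\ge\frac{C\kappa\,d_{\min}\log n}{\varepsilon^4},\qquad\sigma^2\le\frac{c\,\varepsilon^2}{\kappa}.\tag{4}$$
*With probability at least $1-1/n$, the following hold for $\beta=0$, every $K\ge k$, and every width $d_{\max}\le r\le\min\{m,n\}$.*

*(a) Every second-order stationary point of (2) is a partial solution.*

*(b) The local minimizers, the global minimizers and the exact solutions coincide.*

Take equal dimensions, a fixed $\alpha<1$ and bounded $\kappa$. Then $\varepsilon$ can be a constant, and (4) reads
$$d\gtrsim\log^2n,\qquad n_{\min}\gtrsim d\log n,\qquad \sigma\le\text{a small constant}.$$
The sample size is within a logarithm of the $d$ points needed to span a subspace. The theorem allows $e^{\Omega(\sqrt d)}$ subspaces, even in ambient dimension $2d$.

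The only nonoptimal second-order stationary points left by Theorem 1 have an empty block and an unassigned cluster. They are degenerate saddles. A positive $\beta$ removes them.

**Theorem 2.** *In the setting of Theorem 1, assume also that $\varepsilon\le c\delta^2/k$, and take*
$$0<\beta\le\frac{\delta\tau}{32K\hat d}.$$
*On the same event, every second-order stationary point of (2) is an exact solution and a global minimizer.*

In the example above, Theorem 2 requires $d\gtrsim k^4\log^2n$, $n_{\min}\gtrsim k^4d\log n$ and $\sigma\lesssim1/k$.

## 3 Optimization for Soft k-Factorization

Write $q_{ij}=y_{ij}^2$, where $y_i=(y_{i0},\dots,y_{iK})$ is a unit vector and $y_{i0}^2$ is the unassigned part of point $i$. Then (2) becomes a polynomial $f(D,Y)$ on the product of a Euclidean space and $n$ spheres. Define the *scores*
$$g_{ij}=\|D_j^\top x_i\|^2-s_j/\hat d+\beta.\tag{5}$$

**Algorithm 1 (Riemannian gradient descent).** Given a step size $\nu$, repeat the following, with all right-hand sides evaluated at the current iterate.

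1. For each $j$, set $D_j\leftarrow D_j-4\nu\big(D_jD_j^\top D_j-X\operatorname{diag}(q_j)X^\top D_j\big)$.
2. For each $i$, form $G_i$ with entries $G_{i0}=0$ and $G_{ij}=4y_{ij}(\tau q_{ij}-g_{ij})$.
3. Replace $y_i$ by the normalization of $y_i-\nu(I-y_iy_i^\top)G_i$.

An iteration takes $O(Krmn)$ operations and $O(mn+Krm+Kn)$ memory. It forms no affinity matrix and computes no eigenvectors.

**Theorem 3.** *Draw the initial point from any absolutely continuous distribution with bounded support on this manifold. For each sufficiently small fixed $\nu>0$, Algorithm 1 converges almost surely to a second-order stationary point of (2). In the setting of Theorem 2, the limit is an exact solution.*

## 4 Extensions

### 4.1 Outliers

Rows of $Q$ may vanish, so the model can reject points without any modification.

**Corollary 1.** *Add to the data any number of independent points uniform on the unit sphere of $\mathbb R^m$. Count them in $n$, but not in $n_{\min}$ or $n_{\max}$, and replace $\alpha$ by $\max\{\alpha,d_{\min}/m\}$. Then Theorem 1 remains true. In particular, every local minimizer recovers all clusters and leaves every outlier unassigned.*

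The number of outliers is limited only through the factors $\log n$ in (4).

### 4.2 New data

When $\sigma=0$, an exact solution determines the subspaces. Each further point from the model can then be labelled correctly, almost surely, in $O(kd_{\max}m)$ operations. As in the landmark variant of [1], the model therefore needs to be fitted only on a small dataset, provided that it satisfies (4).

## 5 Connection with Previous Work

**Direct methods.** Global minimizers of K-subspaces objectives are analyzed in [7, 8]. Wang, Liu, So and Balzano [6] prove local superlinear convergence for affinity at most $1/2$, which is $\alpha\le1/4$ for equal dimensions. Their local theorem has fewer logarithmic factors than ours and permits larger ratios between dimensions. Ensembles of randomly initialized runs [9] return to an affinity matrix. Graph methods have recovery guarantees [3, 4], including for outliers and for two subspaces of high affinity [10]. We know of no earlier result that excludes all spurious local minima of a thin factorization for intersecting subspaces.

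**Landscapes in clustering.** Gaussian mixture likelihoods and k-means have bad local optima with three well-separated clusters [11, 12]. Benign landscapes are known for two-community graph clustering [13, 14]. Luo and Mixon [15] study the landscape of an averaged balanced k-means objective, and Xu et al. [16] adopt benign nonconvexity as an assumption for a nonnegative k-means factorization. For $r=m$, eliminating $D$ turns (2) into a quadratic program with kernel $(x_i^\top x_{i'})^2$. For thin blocks this reduction fails, because a block sees only its leading $r$ directions. Appendix D shows that those directions still distinguish the subspaces in a mixed block.

**Borrowed ideas.** Quadratic programs that select coherent subsets go back to Motzkin and Straus [17], and a ridge term is used for dominant sets in [18]. The squared size penalty is that of the constant Potts model [19]. Descent through an empty block is central to [20]. The first part of Lemma 2 is the classical landscape of principal component analysis [21], and the squaring parametrization is studied in [22]. The bound behind (R1) below is of the type proved in [23].

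## 6 Conclusion

A direct factorization of a union of subspaces can have linear iteration cost and no spurious local minima, without knowledge of the exact number of clusters.

The results concern model (2), and Proposition 1 rules out their analogue for (1). Condition (3) confines the dimensions to within a factor of two. Theorem 3 gives no convergence rate, the constants are not optimized, and we report no experiments. It remains open how far the factor $k^4$ required by Theorem 2 can be reduced.

## A Proof for Proposition 1

For a unit vector $x$, convex duality gives
$$\phi_D(x):=\min_z\Big\{\tfrac12\|x-Dz\|^2+\lambda\sum_j\|z^{(j)}\|\Big\}=\max\Big\{\langle x,y\rangle-\tfrac12\|y\|^2:\ \|D_j^\top y\|\le\lambda\ \ \forall j\Big\}.$$
The maximizer is the projection of $x$ onto a convex set containing $0$, so it has norm at most one. Deleting blocks of spectral norm at most $\lambda$ therefore leaves $\phi_D(x)$ unchanged. Also, if an orthogonal projector $\Pi$ fixes $x$, then $\Pi D$ is feasible and $\phi_D(x)\ge\phi_{\Pi D}(x)$.

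Choose $k-1$ blocks with columns in $\mathcal S_1$ that minimize $\sum_{i\in I_1}\phi(x_i)$. Choose one block with columns in $\mathcal S_1^\perp$ that minimizes $\sum_{i\notin I_1}\phi(x_i)$. Together with their optimal coefficients they form a pair $(D^*,Z^*)$, whose value is the sum of the two minima.

Let $D$ be feasible with $\|D-D^*\|_2\le\lambda$. Then $\Pi_1D_k$ and $(I-\Pi_1)D_j$, $j<k$, have spectral norm at most $\lambda$. By the two observations above, the costs of $I_1$ and of its complement are at least the respective minima. Hence $(D^*,Z^*)$ is a local minimizer. ∎

## B Regularity of the Data

Put $\rho=1/\hat d\le1$ and $\Gamma_l=\Pi_l/d_l$, so that $\tau=\varepsilon\rho n_{\min}$. Let $l(i)$ be the cluster of point $i$. For $l\ne l'$, condition (3) gives
$$(1+\delta)\rho\le\|\Gamma_l\|_F^2\le(2-\delta)\rho,\qquad0\le\langle\Gamma_l,\Gamma_{l'}\rangle\le\frac{\alpha}{d_{\min}}\le(1-2\delta)\rho.\tag{6}$$
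It also gives $\|\Gamma_l-\Gamma_{l'}\|_F\le2\sqrt\rho$, $\ \frac12\le\rho d_{\min}\le1$, and $\sqrt\alpha\le1-\delta$. For a probability vector $w$, let $\Gamma(w)=\sum_lw_l\Gamma_l$. Then
$$w_l\le\tfrac12\quad\Longrightarrow\quad\langle\Gamma_l,\Gamma(w)\rangle\le\frac{1+\alpha}{2d_{\min}}\le(1-\delta/2)\rho.\tag{7}$$

For a symmetric matrix $W$, define $e(W)\in\mathbb R^n$ by $e_i(W)=\langle x_ix_i^\top-\Gamma_{l(i)},W\rangle$. Let $M_l^\circ=M(\mathbf 1_{I_l})$.

**Lemma 1.** *Under the hypotheses of Theorem 1, there are $\zeta,L>0$ with*
$$\zeta\rho n_{\max}+L\sqrt{\rho n_{\max}}\le\varepsilon\tau\tag{8}$$
*such that the following hold with probability at least $1-1/n$.*

**(R1)** *For every symmetric $W$, we can write $e(W)=e'+e''$ with $\|e'\|_\infty\le\zeta\sqrt\rho\,\|W\|_F$ and $\|e''\|\le L\|W\|_F$.*

**(R2)** *For $i\notin I_l$, $\ x_i^\top M_l^\circ x_i\le(1-\delta)\rho n_l$. For $i\in I_l$, $\ x_i^\top M_l^\circ x_i-\lambda_{d_l+1}(M_l^\circ)\ge(1+\delta/2)\rho n_l$.*

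*Proof.* Let $\Sigma_l=\mathbb E\,x_ix_i^\top$ for $i\in I_l$, and let $\xi_i=x_ix_i^\top-\Sigma_{l(i)}$. Then $\|\Sigma_l-\Gamma_l\|_F\le2\sigma^2\sqrt\rho$ and $\|\xi_i\|_F^2\le2$.

We use the Hanson–Wright inequality of [24]. If a centered vector $x$ satisfies $\mathbb P(|\varphi(x)-\mathbb E\varphi(x)|\ge t)\le2e^{-t^2/b^2}$ for all 1-Lipschitz $\varphi$, then
$$\mathbb P\big(|x^\top Wx-\mathbb E\,x^\top Wx|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{b^4\|W\|_F^2},\frac t{b^2\|W\|_2}\Big\}\Big).$$
Concentration on a product of two spheres gives the hypothesis for $x_i$ with $b^2=C\rho$. Therefore
$$\mathbb E\exp\big(c|\langle\xi_i,W\rangle|/\rho\big)\le2\qquad\text{whenever }\|W\|_F\le1.\tag{9}$$

*Proof of (R1).* Fix $t$ distinct indices and $t$ signs. Let $A_0=0,A_1,\dots,A_t$ be the partial sums of the corresponding matrices $\pm\xi_i$, and put $R_a=(\|A_a\|_F^2+t)^{1/2}$. Concavity of the square root gives
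$$R_a\le R_{a-1}+\big\langle A_{a-1}/R_{a-1},\,A_a-A_{a-1}\big\rangle+t^{-1/2}.$$
Apply (9) conditionally to each inner product, and then Markov's inequality. This yields
$$\|A_t\|_F\le2\sqrt t+C\rho t\log n$$
with probability at least $1-n^{-10t}$. There are at most $(2n)^t$ choices of indices and signs. The bound therefore holds for all of them and all $t$, with probability at least $1-n^{-3}$.

On this event, for every $W$ with $\|W\|_F=1$, the $t$-th largest of the numbers $|\langle\xi_i,W\rangle|$ is at most $2/\sqrt t+C\rho\log n$. Clip $\langle\xi_i,W\rangle$ at $\pm C\rho\log n$. The excess has squared norm at most $\sum_{t\le n}4/t$. Adding the bias $\langle\Sigma_{l(i)}-\Gamma_{l(i)},W\rangle$ to the clipped part proves (R1) with
$$\zeta=C\sqrt\rho\log n+2\sigma^2,\qquad L=2\sqrt{1+\log n}.$$
For these values, (4) implies (8).

*Proof of (R2).* By (9), (4) and a union bound, with probability at least $1-n^{-3}$, for all $i$ and $l$,
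$$\big|x_i^\top\Sigma_lx_i-\langle\Gamma_{l(i)},\Gamma_l\rangle\big|\le C\rho(\sqrt\rho\log n+\sigma^2)\le\delta\rho/8.$$
Condition on $x_i$, and apply Bernstein's inequality using (9) with $W=x_ix_i^\top$. With the same probability, for all $i$ and $l$, the sum $\sum_{i'\in I_l\setminus\{i\}}(x_i^\top x_{i'})^2$ is within $\delta\rho n_l/8$ of its conditional mean. If $i\in I_l$, the omitted term equals $1\ge x_i^\top\Sigma_lx_i$.

Finally, $\lambda_{d_l+1}(M_l^\circ)$ is zero if $\sigma=0$. Otherwise the min-max principle and the norm bound for matrices with independent isotropic sub-Gaussian rows [25, Theorem 4.6.1] give
$$\lambda_{d_l+1}(M_l^\circ)\le\sigma^2\Big\|\sum_{i\in I_l}v_iv_i^\top\Big\|_2\le C\sigma^2\Big(1+\frac{n_l}{m-d_l}\Big)\le\frac{\delta\rho n_l}4$$
with probability at least $1-2e^{-n_l}$. These estimates and (6) prove (R2). ∎

The rest of the argument is deterministic. Put $\eta=\varepsilon/\delta\le c\delta$. Every numerical comparison between $\varepsilon$, $\eta$ and $\delta$ below holds once $c$ is small enough.

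From (8) we get $\zeta\le\varepsilon^2$ and $L^2\le\varepsilon^3\tau$. From (R1), for all $h\in\mathbb R^n$ and symmetric $W$,
$$\Big\|M(h)-\sum_ih_i\Gamma_{l(i)}\Big\|_F\le\zeta\sqrt\rho\,\|h\|_1+L\|h\|,\tag{10}$$
$$\|M(h)\|_F^2\le5\rho\|h\|_1^2+2L^2\|h\|^2,\tag{11}$$
$$\sum_{i\in I_l}|e_i(W)|\le\varepsilon\tau\|W\|_F/\sqrt\rho.\tag{12}$$

## C Proof for Theorem 1

Fix a second-order stationary point. To prepare for Theorem 2, we allow any $0\le\beta\le\delta\rho\tau/(32K)$. Write $V_j=D_jD_j^\top$ and $M_j=M(q_j)$, omitting $j$ when only one block is involved.

Call a row of $Q$ *saturated* if it sums to one. The KKT conditions for $Q$ are
$$\tau q_{ij}=(g_{ij}-t_i)_+,\qquad t_i\ge0,\qquad t_i=0\ \text{ unless row $i$ is saturated}.\tag{13}$$

**Lemma 2.** *We have $V_j=M_jP_j$, where $P_j$ projects onto $r$ leading eigenvectors of $M_j$. In particular, $0\preceq V_j\preceq M_j$. For every admissible $H=[h_1,\dots,h_K]$,*
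$$\sum_j\Big(\|M(h_j)P_j\|_F^2-\rho(\mathbf 1^\top h_j)^2\Big)\le\tau\|H\|_F^2.\tag{14}$$

*Proof.* Stationarity in $D_j$ says $(V_j-M_j)D_j=0$. So the range of $D_j$ is invariant under $M_j$, and $V_j=M_jP_j^0$, where $P_j^0$ projects onto that range.

Put $W_j=D_j\Delta_j^\top+\Delta_jD_j^\top$. The coefficient of $t^2$ in $F(D+t\Delta,Q+tH)$ is
$$\sum_j\Big(\|W_j\|_F^2-2\langle W_j,M(h_j)\rangle+2\langle V_j-M_j,\Delta_j\Delta_j^\top\rangle+\rho(\mathbf 1^\top h_j)^2+\tau\|h_j\|^2\Big),\tag{15}$$
and it is nonnegative.

Let $z$ be a unit eigenvector of $M_j$ orthogonal to the range of $D_j$, with eigenvalue $\mu$. Let $b$ be a unit vector minimizing $\|D_jb\|$. Taking $H=0$ and $\Delta_j=zb^\top$, with the other blocks fixed, gives $\mu\le\|D_jb\|^2$. If $D_j$ has rank $r$, we may thus take $P_j=P_j^0$.

Otherwise $M_j=V_j$, and we extend $P_j^0$ to any projector $P_j$ of rank $r$. Every $x_i$ with $q_{ij}>0$ then lies in the range of $P_j^0$. An admissible $h_j$ vanishes where $q_j$ does, so $M(h_j)P_j=M(h_j)P_j^0$ in this case too.

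For $N=M(h_j)$, choose $\Delta_j$ so that $W_j=NP_j^0+P_j^0N-P_j^0NP_j^0$. Then $\langle W_j,N\rangle=\|W_j\|_F^2\ge\|NP_j^0\|_F^2$. The third term of (15) is nonpositive, and (14) follows. ∎

For a block of mass $s>0$, let $w_l=s^{-1}\sum_{i\in I_l}q_i$.

**Lemma 3.** *If $s>0$ and $\beta\le2\rho s$, then*
$$\|M-s\Gamma(w)\|_F\le\varepsilon\sqrt\rho\,s,\qquad\|V\|_F\le\|M\|_F\le2\sqrt\rho\,s.$$

*Proof.* Multiply (13) by $q_i$, sum over $i$, and use (11):
$$\tau\|q\|^2\le\|V\|_F^2-\rho s^2+\beta s\le6\rho s^2+2L^2\|q\|^2.$$
Thus $\|q\|^2\le7\rho s^2/\tau$, and $L\|q\|\le3\varepsilon^{3/2}\sqrt\rho\,s$. Now apply (10) and (6). ∎

**Lemma 4.** *Suppose a block has $s>0$ and $\|M-s\Gamma_l\|_F\le\frac13\sqrt{\delta\rho}\,s$. Then for every $S\subset I_l$,*
$$\|M(\mathbf 1_S)P\|_F^2-\rho|S|^2\ge\tfrac14\delta\rho|S|^2-\tau|S|.$$

*Proof.* Since $\Gamma_l$ has rank at most $r$ and $V$ is a best rank-$r$ approximation of $M$,
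$$\|V-s\Gamma_l\|_F\le2\|M-s\Gamma_l\|_F.\tag{16}$$
As $V(I-P)=0$, we get $\|\Gamma_l(I-P)\|_F^2\le\delta\rho/2$. Hence $(1+\delta/2)\rho\le\|\Gamma_lP\|_F^2\le2\rho$. By (10),
$$\|M(\mathbf 1_S)P\|_F^2\ge(1+\delta/2-3\zeta)\rho|S|^2-3L\sqrt\rho\,|S|^{3/2}.$$
The subtracted term is at most $\tau|S|+\frac94\varepsilon^3\rho|S|^2$. ∎

Call a block *heavy* if $s>0$ and $\beta\le\delta\rho s/8$, and *light* otherwise. A light block satisfies
$$s_j\le\frac\tau{4K},\qquad g_{ij}\le s_j+\beta\le\frac\tau{2K}\quad\text{for all }i.\tag{17}$$
In particular, the total mass of the light blocks is at most $\varepsilon n_{\min}$. When $\beta=0$, light blocks are empty.

The *owner* of a heavy block is a cluster $l$ with the largest weight $w_l$. Points outside $I_l$ are *foreign* to the block. Let $\bar q$ be the restriction of $q$ to foreign points, and let $\bar s$ be its mass. Define
$$\gamma=\langle\Gamma_l,V\rangle-\rho s+\beta,$$
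so that $g_i=\gamma+e_i(V)$ on $I_l$.

**Lemma 5 (heavy blocks are nearly pure).** *A heavy block with owner $l$ satisfies*
$$\bar s\le\varepsilon s,\qquad\|M-s\Gamma_l\|_F\le3\varepsilon\sqrt\rho\,s,\qquad\delta\rho s/2\le\gamma\le\rho s.$$
*Apart from at most $\tau/\rho$ exceptional points, $g_i>0$ on $I_l$ and $g_i\le0$ outside $I_l$.*

*Proof.* By (13) and $V\preceq M$,
$$(\rho s-\beta)\bar s+\tau\|\bar q\|^2\le\langle M(\bar q),M\rangle.\tag{18}$$
Every cluster other than $l$ has weight at most $1/2$. By (7), (10) and Lemma 3, the right side is at most
$$(1-\delta/2+2\varepsilon+2\zeta)\rho s\bar s+2L\sqrt\rho\,s\|\bar q\|.$$
Therefore
$$\tfrac14\delta\rho s\bar s\le2L\sqrt\rho\,s\|\bar q\|-\tau\|\bar q\|^2\le L^2\rho s^2/\tau\le\varepsilon^3\rho s^2,$$
which gives $\bar s\le\varepsilon s$. Lemma 3 now gives the bound on $M-s\Gamma_l$.

By (16), $|\langle\Gamma_{l'},V-s\Gamma_l\rangle|\le9\varepsilon\rho s$ for every $l'$. With (6), this gives the bounds on $\gamma$.

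Split $e(V)$ as in (R1). The same estimates give $g_i\ge\delta\rho s/4+e_i''$ on $I_l$, and $g_i\le-\delta\rho s+e_i''$ outside $I_l$. An exceptional point thus has $|e_i''|\ge\delta\rho s/4$. There are at most $64L^2/(\delta^2\rho)\le\tau/\rho$ such points. ∎

Consequently, Lemma 4 applies to every heavy block and its owner. Also, the blocks owned by $l$ have total mass at most $2n_l$.

Let block $j$ be heavy with owner $l$. Call $i\in I_l$ *free* for $j$ if $q_{ij}>0$ and row $i$ is either unsaturated or positive in another heavy block.

**Lemma 6.** *At most $16\eta n_{\min}$ points are free for $j$.*

*Proof.* Let $S$ be the set of free points, and put $h_j=\mathbf 1_S$. For each saturated $i\in S$, choose another heavy block $j'$ with $q_{ij'}>0$, and put $h_{ij'}=-1$. Let all other entries vanish. This $H$ is admissible, and $\|H\|_F^2\le2|S|$.

Let $S_{j'}$ be the set of points that chose $j'$. Block $j'$ contributes at least $-\tau|S_{j'}|$ to the left side of (14). If $l$ owns $j'$, this follows from Lemma 4. Otherwise the points of $S_{j'}$ are exceptional for $j'$, so $\rho|S_{j'}|\le\tau$.

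Applying Lemma 4 to block $j$ as well, we obtain $\frac14\delta\rho|S|^2-2\tau|S|\le2\tau|S|$. Hence $|S|\le16\tau/(\delta\rho)=16\eta n_{\min}$. ∎

**Lemma 7 (comparison of two blocks).** *Let distinct heavy blocks $j,j'$ have the same owner $l$. Suppose $0\le\theta\le\gamma_j/2$ and $\gamma_{j'}\le\gamma_j-\theta$. Then*
$$\sum_{i\in I_l:\ \tau q_{ij}\le\theta}q_{ij'}\le10\eta s_{j'}.$$

*Proof.* Put $\chi=\gamma_{j'}/(\gamma_j-\theta)\in(0,1]$. For each index in the sum, (13) gives
$$t_i\ge(g_{ij}-\theta)_+\ge\chi(g_{ij}-\theta).$$
Therefore
$$\tau q_{ij'}\le\big(g_{ij'}-\chi(g_{ij}-\theta)\big)_+=\big(e_i(V_{j'}-\chi V_j)\big)_+.$$
By (12) and Lemma 3, the sum is at most $2\varepsilon(s_{j'}+\chi s_j)$. Lemma 5 gives $\chi s_j\le4s_{j'}/\delta$. ∎

Call an owner $l$ *settled* if it owns exactly one block, that block has no foreign mass, and its mass is at least $(1-41\eta)n_l$.

**Lemma 8.** *Every owner is settled.*

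*Proof.* First consider an owner $l$ with the following property:

$(*)$ The points of $I_l$ have total mass at most $2\varepsilon n_l$ in heavy blocks with other owners.

*One block contains most of $I_l$.* Among the blocks owned by $l$, choose $j$ with the largest $\gamma_j$. Let $O=\{i\in I_l:q_{ij}=0\}$. By Lemma 5 and (13), all but $\varepsilon n_l$ rows in $O$ are saturated.

The mass on $O$ in the other blocks owned by $l$ is at most $20\eta n_l$, by Lemma 7 with $\theta=0$. The mass on $O$ in the remaining heavy blocks and the light blocks is at most $3\varepsilon n_l$. Thus $|O|\le24\eta n_l$.

A row in $I_l\setminus O$ that is not free is saturated and uses only $j$ and light blocks. By Lemma 6,
$$\sum_{i\in I_l}q_{ij}\ge(1-24\eta-16\eta-\varepsilon)n_l\ge(1-41\eta)n_l.$$

*There is no second block.* Another block $j'$ owned by $l$ would have $s_{j'}\le82\eta n_l$, and hence $\gamma_{j'}\le82\eta\rho n_l$. On the other hand, $\gamma_j\ge\delta\rho n_l/4$ and $\tau\le\varepsilon\rho n_l$. So Lemma 7 applies with $\theta=\tau$, and its sum runs over all of $I_l$. This gives $(1-\varepsilon)s_{j'}\le10\eta s_{j'}$, a contradiction.

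*There is no foreign mass.* For block $j$ we have $M\preceq M_l^\circ+M(\bar q)$ and $\rho s-\beta\ge(1-\delta/2)\rho n_l$. From (18), (R2) and (11),
$$(1-\delta/2)\rho n_l\bar s+\tau\|\bar q\|^2\le(1-\delta)\rho n_l\bar s+5\rho\bar s^2+2L^2\|\bar q\|^2.$$
Since $\bar s\le2\varepsilon n_l$ and $2L^2\le\tau$, this forces $\bar s=0$. Thus $(*)$ implies that $l$ is settled.

Now let $U$ be the set of unsettled owners. Among heavy blocks, only those owned by $U$ have foreign mass. By Lemma 5, its total is at most $2\varepsilon\sum_{l\in U}n_l$. If $U$ were nonempty, some $l\in U$ would therefore satisfy $(*)$ and be settled. Hence $U$ is empty. ∎

The averaging in the last paragraph is the reason that no dependence on $k$ or $K$ arises.

**Lemma 9.** *Every heavy block has $q_j=\mathbf 1_{I_l}$, where $l$ is its owner.*

*Proof.* By Lemma 8, $h=\mathbf 1_{I_l}-q_j$ is nonnegative, $\|h\|_1\le41\eta n_l$, and no other heavy block meets $I_l$. If $h_i>0$, then row $i$ is unsaturated or positive in a light block. By (13) and (17), $t_i\le\tau$, and so $g_{ij}\le2\tau$.

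Since $M_j=M_l^\circ-M(h)\preceq M_l^\circ$, we have $V_j\succeq M_j-\lambda_{d_l+1}(M_l^\circ)I$. Using (R2) and $s_j\le n_l$, we get
$$g_{ij}\ge\delta\rho n_l/2-x_i^\top M(h)x_i\qquad(i\in I_l).$$
Multiply by $h_i$ and sum. By (11) and $\|h\|^2\le\|h\|_1$,
$$(\delta/2-2\varepsilon)\rho n_l\|h\|_1\le\|M(h)\|_F^2\le(205\eta+2\varepsilon)\rho n_l\|h\|_1.$$
Hence $h=0$. ∎

*Proof of Theorem 1.* When $\beta=0$, every nonempty block is heavy. Lemmas 2 and 9 prove (a).

Suppose a partial solution omits cluster $l$. Since $K\ge k$, some block $j$ is empty. Let $BB^\top$, with $B\in\mathbb R^{m\times r}$, be a best rank-$r$ approximation of $M_l^\circ$. By (R2),
$$\|BB^\top\|_F^2=\sum_{i\in I_l}x_i^\top BB^\top x_i\ge(1+\delta/2)\rho n_l^2.$$
Along the feasible curve $q_j=t\mathbf 1_{I_l}$, $D_j=\sqrt t\,B$, with $0<t\le1$, the objective changes by
$$t^2\big(-\|BB^\top\|_F^2+\rho n_l^2+\tau n_l\big)<0.$$
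So every local minimizer is an exact solution.

A global minimizer exists because $\mathcal Q$ is compact and $F$ is coercive in $D$. All exact solutions have the same value. This proves (b). ∎

## D Proof for Theorem 2

By Lemma 9, the heavy blocks are indicators of clusters. If they cover all clusters, the light blocks vanish and the point is an exact solution. Suppose instead that some cluster is uncovered. Since $K\ge k$, there is a light block. We fix one and contradict (14).

**Step 1: the block is spread over many points.** Light blocks vanish on covered clusters. By (13) and (17), each uncovered row sums to at most $1/2$. Hence $\tau q_i=(g_i)_+$ on uncovered points, and every perturbation of this block supported on $\{i:q_i>0\}$ is admissible.

We have $s\ge\beta/(2\rho)$. Otherwise $g_i\ge\beta/2$ on all uncovered points, which would give $s\ge n_{\min}\beta/(2\tau)\ge\beta/(2\rho)$. So Lemma 3 applies.

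Let $\omega=\max_lw_l\ge1/k$, so that $\varepsilon\le c\delta^2\omega$. Split $e(V)=e'+e''$ as in (R1). By (8),
$$\|e'\|_\infty/\tau\le2\varepsilon s/n_{\max},\qquad\|e''\|/\tau\le2\varepsilon s/\sqrt{n_{\max}}.$$
For an uncovered cluster $l$, sum the inequality $\tau q_i\ge g_i$ over $I_l$ and use (12). This gives
$$\big(\langle\Gamma_l,V\rangle-\rho s+\beta\big)/\tau\le(\omega+2\varepsilon)s/n_{\min}.$$
Consequently, for all $i$,
$$q_i\le q^*+|e_i''|/\tau,\qquad q^*:=2\omega s/n_{\min}.$$

Let $T_l=\{i\in I_l:q_i>0\}$. Summing over $T_l$ and using the arithmetic-geometric mean inequality,
$$sw_l\le2q^*|T_l|+\frac1{4\tau^2q^*}\sum_{i\in I_l}(e_i'')^2.$$
Call $l$ *spread* if $0<sw_l\le4q^*|T_l|$. Then
$$\frac{w_l}{|T_l|}\le\frac{8\omega}{n_{\min}}\ \text{ for spread }l,\qquad\sum_{l\text{ not spread}}w_l\le\frac{\|e''\|^2}{2\tau^2q^*s}\le\frac{\varepsilon^2}\omega\le\varepsilon.\tag{19}$$
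In particular, a cluster of weight $\omega$ is spread and has $|T_l|\ge n_{\min}/8$.

**Step 2: the block is mixed.** Suppose $w_l=\omega\ge1-\delta/8$. By Lemma 3, $\|M-s\Gamma_l\|_F\le(\varepsilon+\delta/4)\sqrt\rho\,s$, so Lemma 4 applies. Taking $h=\mathbf 1_{T_l}$ in (14) gives $|T_l|\le8\eta n_{\min}$, which contradicts Step 1. Therefore
$$1-\omega>\delta/8.\tag{20}$$

The next two steps give incompatible bounds on the variance of the subspaces as seen through the block's $r$ directions:
$$\mathcal V=\sum_lw_l\|(\Gamma_l-\Gamma(w))P\|_F^2=\frac12\sum_{l,l'}w_lw_{l'}\|(\Gamma_l-\Gamma_{l'})P\|_F^2.$$

**Step 3: upper bound.** For distinct spread clusters $l,l'$, take
$$h=\mathbf 1_{T_l}/|T_l|-\mathbf 1_{T_{l'}}/|T_{l'}|.$$
Its entries sum to zero, so (14) gives $\|M(h)P\|_F\le\sqrt\tau\,\|h\|$. With (10) and $L\le\sqrt\tau$,
$$\|(\Gamma_l-\Gamma_{l'})P\|_F^2\le8\tau\Big(\frac1{|T_l|}+\frac1{|T_{l'}|}\Big)+8\zeta^2\rho.$$
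For the other pairs, use the bound $4\rho$. By (19) and $k\omega\ge1$,
$$\mathcal V\le\frac{64k\tau\omega}{n_{\min}}+4\zeta^2\rho+4\varepsilon\rho\le69\,k\varepsilon\rho\omega.\tag{21}$$

**Step 4: lower bound.** Write $d=d_{\min}$ and $E=M/s-\Gamma(w)$, so that $\|E\|_F\le\varepsilon\sqrt\rho$. Let $z_1,\dots,z_d$ be orthonormal leading eigenvectors of $M/s$ in the range of $P$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. Put
$$p_{la}=\|\Pi_lz_a\|^2,\qquad p_a=\sum_lw_lp_{la}.$$
Because $\Gamma_l$ is a multiple of a projector,
$$\|(\Gamma_l-M/s)z_a\|^2=p_{la}(1/d_l-\mu_a)^2+(1-p_{la})\mu_a^2.$$
Draw $l$ with probabilities $w_l$. Let $R$ equal $1/d_l$ with probability $p_{la}$, and zero otherwise. The $w$-average of the last display is $\mathbb E(R-\mu_a)^2\ge\operatorname{Var}R$. Since $R$ is zero with probability $1-p_a$ and is otherwise at least $\rho$, we have $\operatorname{Var}R\ge\rho^2p_a(1-p_a)$. Thus
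$$\mathcal V+\varepsilon^2\rho\ \ge\ \sum_lw_l\|(\Gamma_l-M/s)P\|_F^2\ \ge\ \rho^2\sum_{a\le d}p_a(1-p_a).\tag{22}$$

We first bound $p_a$ from below. For $a\le d$ we have $\lambda_a(\Gamma(w))\ge\omega\rho$. Put
$$b_a=|z_a^\top Ez_a|+|\mu_a-\lambda_a(\Gamma(w))|.$$
The Hoffman–Wielandt and Cauchy–Schwarz inequalities give $\sum_{a\le d}b_a\le2\sqrt d\,\|E\|_F\le2\varepsilon$. Moreover,
$$p_a\ge d\,z_a^\top\Gamma(w)z_a\ge d(\omega\rho-b_a)\ge\omega/2-db_a.\tag{23}$$

We next bound $\sum_a(1-p_a)$ from below. Put $\psi_l=\sum_{a\le d}(1-p_{la})\ge0$. For $l\ne l'$, the $d$ largest eigenvalues of $\Pi_l+\Pi_{l'}$ are one plus the cosines of the $d$ smallest principal angles. Their sum is at most $d(1+\sqrt\alpha)$. By Ky Fan's principle, $\psi_l+\psi_{l'}\ge d(1-\sqrt\alpha)\ge\delta d$. Using $\sum_lw_l^2\le\omega$ and (20),
$$\sum_{a\le d}(1-p_a)=\frac12\sum_{l,l'}w_lw_{l'}(\psi_l+\psi_{l'})\ge\frac{(1-\omega)\delta d}2\ge\frac{\delta^2d}{16}.\tag{24}$$

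Combining (22), (23) and (24),
$$\mathcal V+\varepsilon^2\rho\ge\rho^2d\Big(\frac{\omega\delta^2}{32}-2\varepsilon\Big)\ge\frac{\delta^2\rho\omega}{128}.$$
By (21), the left side is at most $70k\varepsilon\rho\omega$. This contradicts $\varepsilon\le c\delta^2/k$.

Hence every second-order stationary point is an exact solution. A global minimizer is such a point, and all exact solutions have the same value. ∎

## E Proof for Theorem 3

We use two published results.

- Let $\varphi$ be proper, lower semicontinuous, semialgebraic and continuous on its domain. Suppose that, for some $a,b>0$, a bounded sequence satisfies $\varphi(z_{t+1})\le\varphi(z_t)-a\|z_{t+1}-z_t\|^2$ and $\operatorname{dist}(0,\partial\varphi(z_{t+1}))\le b\|z_{t+1}-z_t\|$. Then it converges to a critical point [26, Theorem 2.9].
- Let $\mathcal G$ be a $C^1$ map of a manifold to itself, with everywhere invertible differential. The initial points whose orbits converge to a fixed point where the differential has an eigenvalue of modulus greater than one form a null set [27, Theorem 2].

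Choose an open sublevel set $\mathcal X$ of $f$ that contains the support of the initial distribution. Its closure is compact. The iteration map $\mathcal G_\nu$ is smooth and tends to the identity in $C^1$ on this closure as $\nu\to0$. For small $\nu$, its differential is therefore invertible on $\mathcal X$, and Taylor's formula gives
$$f(\mathcal G_\nu z)\le f(z)-\tfrac\nu2\|\operatorname{grad}f(z)\|^2,\qquad\tfrac\nu2\|\operatorname{grad}f(z)\|\le\|\mathcal G_\nu z-z\|\le2\nu\|\operatorname{grad}f(z)\|.$$
Thus $\mathcal G_\nu$ maps $\mathcal X$ to itself. The gradient is Lipschitz on $\mathcal X$, so the first result, applied to $f$ plus the indicator function of the manifold, gives convergence to a critical point. At a critical point the differential of $\mathcal G_\nu$ is $I-\nu\operatorname{Hess}f$. By the second result, the Hessian at the limit is almost surely positive semidefinite.

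It remains to transfer these conditions to (2). Let $\partial_{ij}=\partial F/\partial q_{ij}$ at the limit, and put $\partial_{i0}=0$. Criticality on the $i$-th sphere says that $\partial_{ij}$ takes a common value $\mu_i$ on the support of $y_i$. If $y_{ij}=0$, the Hessian in that coordinate direction equals $2(\partial_{ij}-\mu_i)$, so $\partial_{ij}\ge\mu_i$. Together with $\nabla_DF=0$, these are the KKT conditions.

For admissible $H$, taking signed square roots lifts $(D+t\Delta,Q+tH)$ to a smooth curve through the limit, because the zero coordinates stay zero. The second derivative of $f$ along this curve is nonnegative. So the limit is second-order stationary, and Theorem 2 gives the last claim. ∎

## F Proof for Corollary 1

Treat the outliers as a class $I_0$ with $\Gamma_0=\Sigma_0=I/m$. Since $m\ge d_{\min}$, they satisfy (9). With the enlarged $\alpha$,
$$\langle\Gamma_0,\Gamma_l\rangle=1/m\le\alpha/d_{\min}\qquad\text{for all }l\ge0.$$
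The proof of Lemma 1 therefore gives (R1) for all points, and (R2) for all points and all $l\ge1$. The conclusion of (7) holds for class $0$ whatever its weight.

Define the owner of a heavy block to be a cluster $l\ge1$ of largest weight. Every other class then satisfies the conclusion of (7), so Lemma 5 holds with the outliers counted as foreign points. The rest of Appendix C uses (12) and the sizes $n_l$ only for $l\ge1$, and applies unchanged. ∎
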